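# A short proof of Γ-convergence for Robin approximations of a mixed parabolic control problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An optimal control problem becomes an unconstrained minimum problem once its cost is set equal to $+\infty$ on the pairs that violate the state equation. Following Buttazzo and Dal Maso [5], one can then define the limit of a sequence of control problems in such a way that limits of optimal pairs are optimal.

**Definition 1.1** *Let $Y,\mathcal U$ be topological spaces and $F_n,F:Y\times\mathcal U\to\overline{\mathbb R}$. We write $F=\Gamma(\mathbb N,Y^-,\mathcal U^-)\lim_n F_n$, and say that the problems $\min F_n$ Γ-converge to $\min F$, if for every $(y,u)$*

$$F(y,u)=\inf\,\liminf_{n\to\infty}F_n(y^n,u^n)=\inf\,\limsup_{n\to\infty}F_n(y^n,u^n),$$

*both infima being taken over all sequences $(y^n,u^n)\to(y,u)$.*

Acquistapace and Briani [1] computed such a limit for a parabolic system in a domain $\Omega$ whose boundary is split into two parts $\Gamma_0,\Gamma_1$. Their spaces are

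$$H=L^2(\Omega),\quad V=H^{1/2}_{00}(\Gamma_0)\times H^{-1/2}(\Gamma_1),\quad Y=L^2(0,T;H),\quad \mathcal U=L^2(0,T;V),$$

with $0<T<\infty$, and their cost is

$$J(y,u)=\int_0^T\big(\|u(t)\|_V^2+\|y(t)\|_H^2\big)\,dt. \tag{1.1}$$

The state satisfies $\partial_ty=A(x,D)y$ and $y(0)=y_0$, where $A(x,D)=\sum_{i,j}D_i(a_{ij}(x)D_j)$. In the approximating problems the boundary condition is

$$\vartheta_\varepsilon\frac{\partial y}{\partial\nu_A}+(1-\vartheta_\varepsilon)y=u\quad\text{on }(0,T)\times\partial\Omega. \tag{1.2}$$

Here $\partial/\partial\nu_A$ is the conormal derivative, $0<\varepsilon\le1/2$, and

$$\vartheta_\varepsilon(x)=\begin{cases}1-\varepsilon& x\in\Gamma_1,\\ 1-\varepsilon-\frac{1-2\varepsilon}{\varepsilon}\,d(x,\Gamma_1)& x\in\Gamma_0,\ d(x,\Gamma_1)<\varepsilon,\\ \varepsilon& x\in\Gamma_0,\ d(x,\Gamma_1)\ge\varepsilon.\end{cases} \tag{1.3}$$

Their main result, Theorem 4.6 in [1], states that the Γ-limit as $\varepsilon\to0^+$ is the problem with the same cost and the mixed conditions

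$$y=u_0\ \text{ on }(0,T)\times\Gamma_0,\qquad \frac{\partial y}{\partial\nu_A}=u_1\ \text{ on }(0,T)\times\Gamma_1, \tag{1.4}$$

where $u=(u_0,u_1)$.

We give a short proof of this theorem (Theorem 4.2). We assume that $\Omega$ is a bounded Lipschitz domain, that the interface between $\Gamma_0$ and $\Gamma_1$ is negligible, that the $a_{ij}$ are bounded measurable complex matrices satisfying the Legendre condition, and that $y_0\in H$. This covers the setting of [1]. The proof works for both the strong and the weak topologies of $Y$ and $\mathcal U$.

The Laplace transform of the state solves an elliptic problem with a parameter $\lambda$. If we subtract a fixed lifting of the Dirichlet datum, the parameter $\varepsilon$ survives in singular form only in one nonnegative boundary term. A single test function then gives both a bound and the convergence of the transforms on the line $\operatorname{Re}\lambda=1$. Dominated convergence and Plancherel's theorem finish the proof.

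The argument of [1] treats the free evolution and the control term separately. It uses Dunford integrals, characterizations of domains of fractional powers, a Hardy-type inequality near the interface, estimates of conormal derivatives, parabolic energy estimates, and an abstract theorem from [6]. None of these is needed here.

The tools we combine are classical. The reduction of parabolic problems to elliptic problems with a parameter is developed in [2]. The use of Plancherel's theorem in Proposition 3.2 is de Simon's argument [7]; see [8] for boundary inputs. The limit passage in Lemma 3.1(ii) is the usual one of the penalty method [9].

Apart from [1], the closest works known to us are the following. Ben Belgacem, El Fekih and Raymond [4] obtain convergence rates for the Robin penalization of a parabolic problem with nonsmooth Dirichlet data, using a dual formulation in anisotropic Sobolev spaces. Menaldi and Tarzia [10] and Tarzia, Bollo and Gariboldi [13] apply the penalty argument to control problems for the heat equation with mixed conditions; there the Dirichlet datum is not a control.

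Section 2 contains the assumptions and the formulation of the mixed problem. In Section 3 we prove the elliptic lemma and compute the transform of the state. Section 4 is devoted to the Γ-convergence.

We close with some notation. Functions take values in $\mathbb C^N$, with scalar product $(\cdot,\cdot)$. The norm and scalar product of $H$ are $\|\cdot\|$ and $(\cdot,\cdot)_H$, and $R(\lambda,A)=(\lambda-A)^{-1}$. The space $H^{1/2}(\Gamma_i)$ consists of the restrictions of elements of $H^{1/2}(\partial\Omega)$. The space $H^{1/2}_{00}(\Gamma_0)$ consists of the functions whose extension by zero lies in $H^{1/2}(\partial\Omega)$, and is normed by that extension. The antidual of $H^{1/2}(\Gamma_1)$ is $H^{-1/2}(\Gamma_1)$, with pairing $\langle\cdot,\cdot\rangle$. On $V$ we allow any norm equivalent to the Hilbert product norm. Constants $C$ do not depend on $\varepsilon$, $\lambda$ or the data.

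## 2 The mixed problem

We work under the following assumptions.

**(H0)** $\Omega\subset\mathbb R^d$ is a bounded connected open set with Lipschitz boundary.

**(H1)** $y_0\in H$.

**(H2)** $a_{ij}\in L^\infty(\Omega;\mathbb C^{N\times N})$, and for some $\nu>0$

$$\operatorname{Re}\sum_{i,j=1}^d(a_{ij}(x)\eta_j,\eta_i)\ge\nu\sum_{i=1}^d|\eta_i|^2\qquad\text{for a.e. }x\text{ and all }\eta_1,\dots,\eta_d\in\mathbb C^N.$$

**(H3)** $\Gamma_0,\Gamma_1$ are nonempty, disjoint, relatively open subsets of $\partial\Omega$ which cover it up to a set of surface measure zero.

In [1] the boundary is $C^{1,1}$ and $\Gamma_0,\Gamma_1$ are $C^2$ manifolds. We do not use this extra smoothness.

For $v,\varphi\in H^1(\Omega)$ and $\lambda\in\mathbb C$ set

$$a(v,\varphi)=\sum_{i,j=1}^d\int_\Omega(a_{ij}D_jv,D_i\varphi)\,dx,\qquad a_\lambda(v,\varphi)=\lambda(v,\varphi)_H+a(v,\varphi).$$

We recall the Poincaré inequality

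$$\|v\|_{H^1(\Omega)}^2\le C\Big(\|Dv\|^2+\int_{\Gamma_0}|v|^2d\sigma\Big). \tag{2.1}$$

By the trace theorem there is a bounded linear map $L:V\to H^1(\Omega)$ such that, for $h=(h_0,h_1)$,

$$Lh=h_0\ \text{ on }\Gamma_0,\qquad Lh=0\ \text{ on }\Gamma_1. \tag{2.2}$$

To define the operators we need the Lax–Milgram lemma and the generation theorem for forms (see [12, Chapter 1]).

**Theorem 2.1** *Let $E$ be a closed subspace of $H^1(\Omega)$ containing $H_0^1(\Omega)$. Let $c$ be a bounded sesquilinear form on $E$ with $\operatorname{Re}c(v,v)\ge\alpha\|v\|^2_{H^1(\Omega)}$ for some $\alpha>0$.*

**(i)** *If $\operatorname{Re}\lambda\ge0$ and $\ell$ is a bounded antilinear functional on $E$, there is a unique $z\in E$ with $\lambda(z,\varphi)_H+c(z,\varphi)=\ell(\varphi)$ for all $\varphi\in E$. It depends linearly and continuously on $\ell$.*

**(ii)** *For $v\in E$ and $g\in H$, declare that $v\in D(A)$ and $Av=g$ if $c(v,\varphi)=-(g,\varphi)_H$ for all $\varphi\in E$. Then $A$ generates a strongly continuous analytic contraction semigroup in $H$, and $R(\lambda,A)f=\int_0^\infty e^{-\lambda t}e^{tA}f\,dt$ for $\operatorname{Re}\lambda>0$.*

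Let $E_0=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_0\}$, and let $\operatorname{Re}\lambda\ge0$, $f\in H$, $h\in V$. The weak form of the equation $\lambda w-A(x,D)w=f$, with $w=h_0$ on $\Gamma_0$ and $\partial w/\partial\nu_A=h_1$ on $\Gamma_1$, is

$$w-Lh\in E_0,\qquad a_\lambda(w,\varphi)=(f,\varphi)_H+\langle h_1,\varphi\rangle\quad\forall\varphi\in E_0. \tag{2.3}$$

By (H2) and (2.1), Theorem 2.1 applies to $a$ on $E_0$. It yields a generator $A_0$ and a unique solution $w=W_0(\lambda,f,h)$ of (2.3). We put $G_0h=W_0(0,0,h)$.

Controls are always extended by zero for $t>T$. The state corresponding to (1.4) is given by the usual semigroup formula

$$S_0(u)(t)=e^{tA_0}y_0-A_0\int_0^te^{(t-s)A_0}G_0u(s)\,ds. \tag{2.4}$$

Proposition 3.2 will show that this defines an element of $Y$.

## 3 The approximating problems

For $0<\varepsilon\le1/2$ set

$$E_\varepsilon=H^1(\Omega),\qquad\beta_\varepsilon=\frac1{\vartheta_\varepsilon}-1,\qquad b_\varepsilon(v,\varphi)=\int_{\partial\Omega}\beta_\varepsilon\,(v,\varphi)\,d\sigma.$$

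Consider the equation $\lambda w-A(x,D)w=f$ with $\vartheta_\varepsilon\,\partial w/\partial\nu_A+(1-\vartheta_\varepsilon)w=h$ on $\partial\Omega$. Dividing the boundary condition by $\vartheta_\varepsilon$ gives its weak form: $w\in E_\varepsilon$ and

$$a_\lambda(w,\varphi)+b_\varepsilon(w,\varphi)=(f,\varphi)_H+\int_{\Gamma_0}\frac{(h_0,\varphi)}{\vartheta_\varepsilon}\,d\sigma+\frac{\langle h_1,\varphi\rangle}{1-\varepsilon}\quad\forall\varphi\in E_\varepsilon. \tag{3.1}$$

Since $\varepsilon\le\beta_\varepsilon\le1/\varepsilon$, inequality (2.1) shows that Theorem 2.1 applies to $a+b_\varepsilon$ for each fixed $\varepsilon$. Let $A_\varepsilon$ be the generator, let $W_\varepsilon(\lambda,f,h)$ be the solution of (3.1), and put $G_\varepsilon h=W_\varepsilon(0,0,h)$. The state corresponding to (1.2) is

$$S_\varepsilon(u)(t)=e^{tA_\varepsilon}y_0-A_\varepsilon\int_0^te^{(t-s)A_\varepsilon}G_\varepsilon u(s)\,ds. \tag{3.2}$$

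Because $1/\vartheta_\varepsilon=\beta_\varepsilon+1$, the integral in (3.1) equals $b_\varepsilon(Lh,\varphi)+\int_{\Gamma_0}(h_0,\varphi)\,d\sigma$. In terms of $z=w-Lh\in E_\varepsilon$, problem (3.1) therefore reads

$$a_\lambda(z,\varphi)+b_\varepsilon(z,\varphi)=(f,\varphi)_H-a_\lambda(Lh,\varphi)+\int_{\Gamma_0}(h_0,\varphi)\,d\sigma+\frac{\langle h_1,\varphi\rangle}{1-\varepsilon}\quad\forall\varphi\in E_\varepsilon. \tag{3.3}$$

The right-hand side is no longer singular in $\varepsilon$. If we set $b_0=0$, then (3.3) with $\varepsilon=0$ is exactly (2.3), so the two problems can be treated together.

**Lemma 3.1** *Assume* (H0), (H2), (H3). *Let $\operatorname{Re}\lambda=1$, $f\in H$ and $h\in V$.*

**(i)** *For $0\le\varepsilon\le1/2$ we have $\|W_\varepsilon(\lambda,f,h)\|\le C\big(|\lambda|^{-1}\|f\|+\|h\|_V\big)$.*

**(ii)** *If $\varepsilon_n\to0^+$ and $h^n\rightharpoonup h$ in $V$, then $W_{\varepsilon_n}(\lambda,f,h^n)\to W_0(\lambda,f,h)$ in $H$.*

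**Proof.** (i) Let $z$ solve (3.3), and put

$$Q=a_\lambda(z,z)+b_\varepsilon(z,z),\qquad\rho=\big(|\lambda|\,\|z\|^2+\|Dz\|^2+b_\varepsilon(z,z)\big)^{1/2}.$$

By (H2),

$$\nu\|Dz\|^2+b_\varepsilon(z,z)\le\operatorname{Re}Q,\qquad|\lambda|\,\|z\|^2\le|Q|+C\|Dz\|^2+b_\varepsilon(z,z),$$

so $\rho^2\le C|Q|$. Taking $\varphi=z$ in (3.3) and using the trace theorem, we find

$$|Q|\le\big(\|f\|+C|\lambda|\,\|h\|_V\big)\|z\|+C\|h\|_V\|z\|_{H^1(\Omega)}.$$

Now $\|z\|\le|\lambda|^{-1/2}\rho$, and $\|z\|_{H^1(\Omega)}\le\rho$ because $|\lambda|\ge1$. Hence

$$\rho\le C\big(|\lambda|^{-1/2}\|f\|+|\lambda|^{1/2}\|h\|_V\big). \tag{3.4}$$

Since $\|z+Lh\|\le|\lambda|^{-1/2}\rho+C\|h\|_V$, this proves (i).

(ii) Let $z^n$ solve (3.3) with $\varepsilon_n$ and $h^n$. The sequence $\{h^n\}$ is bounded and $\lambda$ is fixed. By (3.4), $\{z^n\}$ is bounded in $H^1(\Omega)$ and $b_{\varepsilon_n}(z^n,z^n)\le K$ for some $K$. Let $z$ be the weak limit in $H^1(\Omega)$ of a subsequence.

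For $\delta>0$ let $\Gamma^\delta=\{x\in\Gamma_0:d(x,\Gamma_1)\ge\delta\}$. As soon as $\varepsilon_n\le\delta$ we have $\vartheta_{\varepsilon_n}=\varepsilon_n$ on $\Gamma^\delta$, so that

$$\int_{\Gamma^\delta}|z^n|^2d\sigma\le\frac{\varepsilon_n}{1-\varepsilon_n}\,K\to0.$$

The traces converge weakly in $L^2(\partial\Omega)$ along the subsequence, so $z=0$ on each $\Gamma^\delta$. By (H3) these sets exhaust $\Gamma_0$. Thus $z\in E_0$.

For $\varphi\in E_0$ we have

$$b_{\varepsilon_n}(z^n,\varphi)=\frac{\varepsilon_n}{1-\varepsilon_n}\int_{\Gamma_1}(z^n,\varphi)\,d\sigma\to0,$$

and all the other terms of (3.3) pass to the limit by weak convergence. So $z$ is the unique solution of (3.3) with $\varepsilon=0$, and the whole sequence converges weakly to it. Therefore $z^n+Lh^n\rightharpoonup z+Lh$ in $H^1(\Omega)$, and Rellich's theorem gives (ii). □

We now bring in the time variable. For a Hilbert space $X$, let $L^2_*(X)$ be the space of functions $v$ with $e^{-t}v\in L^2(0,\infty;X)$. Denote by $\hat v$ the Fourier transform of $e^{-t}v$, extended by zero to $t<0$:

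$$\hat v(\tau)=\int_0^\infty e^{-(1+i\tau)t}v(t)\,dt,\qquad\tau\in\mathbb R.$$

The integral is understood in the $L^2$ sense when necessary. Plancherel's theorem states that the Fourier transform is $\sqrt{2\pi}$ times a unitary operator of $L^2(\mathbb R;X)$; see [3, Section 1.8].

**Proposition 3.2** *Assume* (H0)–(H3). *Let $0\le\varepsilon\le1/2$ and $u\in\mathcal U$. Then $S_\varepsilon(u)$ is defined for a.e. $t>0$, belongs to $L^2_*(H)$, and*

$$\widehat{S_\varepsilon(u)}(\tau)=W_\varepsilon\big(1+i\tau,\,y_0,\,\hat u(\tau)\big)\qquad\text{for a.e. }\tau\in\mathbb R. \tag{3.5}$$

**Proof.** We drop the index $\varepsilon$ and write $\lambda=1+i\tau$. Let $w=W(\lambda,f,h)$ and $v=w-Gh\in E$. Subtracting the equations for $w$ and $Gh$ gives $(a+b)(v,\varphi)=(f-\lambda w,\varphi)_H$ for all $\varphi\in E$. Hence $v\in D(A)$ and $(\lambda-A)v=f-\lambda Gh$. Since $\lambda R(\lambda,A)-I=AR(\lambda,A)$, we get

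$$W(\lambda,f,h)=R(\lambda,A)f-AR(\lambda,A)Gh. \tag{3.6}$$

The function $\xi(t)=\int_0^te^{(t-s)A}Gu(s)\,ds$ is bounded and continuous with values in $H$. By Fubini's theorem, $\hat\xi(\tau)=R(\lambda,A)G\hat u(\tau)$. By (3.6) and Lemma 3.1(i),

$$\|A\hat\xi(\tau)\|=\|W(\lambda,0,\hat u(\tau))\|\le C\|\hat u(\tau)\|_V.$$

So $\hat\xi\in L^2(\mathbb R;D(A))$, where $D(A)$ is a Hilbert space with the graph norm. Plancherel's theorem in $D(A)$ and the injectivity of the transform give $\xi\in L^2_*(D(A))$ and $\widehat{A\xi}=A\hat\xi$.

Finally, the transform of $e^{tA}y_0$ is $R(\lambda,A)y_0$. Thus (3.5) follows from (3.6). □

**Remark 3.3** Let us match this notation with that of [1]. The operators $A_0,G_0$ are called $A,G$ there. The domain of $A_\varepsilon$ is written there as a subspace of $H^2(\Omega)$, whereas measurable coefficients call for the weak definition used above. Whenever the $H^2$ realization is a generator it coincides with ours, being a restriction of it.

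The state equations are written in [1] as $M_\varepsilon(y)=B_\varepsilon(u)$, where for $\varepsilon\ge0$

$$M_\varepsilon(y)=y-e^{tA_\varepsilon}y_0,\qquad B_\varepsilon(u)=\int_0^tA_\varepsilon e^{(t-s)A_\varepsilon}G_\varepsilon u(s)\,ds.$$

With $\xi$ as above, extended by zero to negative times, the integral truncated at $s=t-\eta$ equals $e^{\eta A_\varepsilon}(A_\varepsilon\xi)(t-\eta)$ for a.e. $t$. This tends to $A_\varepsilon\xi$ in $Y$ as $\eta\to0^+$. So $B_\varepsilon(u)=A_\varepsilon\xi$, and the constraint of [1] is $y=S_\varepsilon(-u)$. The sign does not affect the Γ-convergence statement, because $u\mapsto-u$ is a homeomorphism that preserves $J$.

## 4 Γ-convergence

Fix any sequence $\varepsilon_n\to0^+$ in $(0,1/2]$. We first show that the states converge.

**Lemma 4.1** *Assume* (H0)–(H3), *and let $u\in\mathcal U$.*

**(i)** *$S_{\varepsilon_n}(u)\to S_0(u)$ strongly in $Y$.*

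**(ii)** *If $u^n\rightharpoonup u$ in $\mathcal U$, then $S_{\varepsilon_n}(u^n)\rightharpoonup S_0(u)$ in $Y$.*

**Proof.** Let $u^n\rightharpoonup u$, and put $y^n=S_{\varepsilon_n}(u^n)$, $y=S_0(u)$. The linear maps $v\mapsto\hat v(\tau)$ from $\mathcal U$ to $V$ have norm at most $1$. In particular $\widehat{u^n}(\tau)\rightharpoonup\hat u(\tau)$ in $V$ for each $\tau$. By (3.5) and Lemma 3.1, for a.e. $\tau$,

$$\widehat{y^n}(\tau)\to\hat y(\tau)\ \text{ in }H,\qquad\|\widehat{y^n}(\tau)\|\le C\Big(\frac{\|y_0\|}{\sqrt{1+\tau^2}}+\|\widehat{u^n}(\tau)\|_V\Big). \tag{4.1}$$

If $u^n=u$ for all $n$, the majorant in (4.1) is a fixed element of $L^2(\mathbb R)$. Then $\widehat{y^n}\to\hat y$ in $L^2(\mathbb R;H)$ by dominated convergence.

In general the majorants are bounded both in $L^2(\mathbb R)$ and in $L^\infty(\mathbb R)$. So $\{\widehat{y^n}\}$ is bounded in $L^2(\mathbb R;H)$ and converges to $\hat y$ in $L^2(-r,r;H)$ for every $r>0$. Hence it converges to $\hat y$ weakly in $L^2(\mathbb R;H)$.

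To conclude, invert the Fourier transform, restrict to $(0,T)$ and multiply by $e^t$. This is a bounded linear map from $L^2(\mathbb R;H)$ to $Y$, so it preserves both kinds of convergence. □

For $0\le\varepsilon\le1/2$ the control problem is

$$(\mathcal P_\varepsilon)\qquad\min_{Y\times\mathcal U}F_\varepsilon,\qquad F_\varepsilon(y,u)=\begin{cases}J(y,u)&\text{if }y=S_\varepsilon(u),\\+\infty&\text{otherwise.}\end{cases}$$

By Remark 3.3, the next statement contains Theorem 4.6 of [1].

**Theorem 4.2** *Assume* (H0)–(H3), *let $\varepsilon_n\to0^+$, and let $(y,u)\in Y\times\mathcal U$.*

**(a)** *If $(y^n,u^n)\rightharpoonup(y,u)$, then $F_0(y,u)\le\liminf_nF_{\varepsilon_n}(y^n,u^n)$.*

**(b)** *There is a sequence $y^n\to y$, strongly in $Y$, such that $F_{\varepsilon_n}(y^n,u)\to F_0(y,u)$.*

*Consequently*

$$F_0=\Gamma(\mathbb N,Y^-,\mathcal U^-)\lim_{n\to\infty}F_{\varepsilon_n},$$

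*that is, $(\mathcal P_{\varepsilon_n})$ Γ-converges to $(\mathcal P_0)$, when each of $Y$ and $\mathcal U$ carries either its strong or its weak topology.*

**Proof.** (a) We may assume that the lower limit is finite. Then $y^n=S_{\varepsilon_n}(u^n)$ along a subsequence, and Lemma 4.1(ii) gives $y=S_0(u)$. The functional $J$ is convex and continuous, hence weakly lower semicontinuous. Therefore

$$F_0(y,u)=J(y,u)\le\liminf_nJ(y^n,u^n)\le\liminf_nF_{\varepsilon_n}(y^n,u^n).$$

(b) If $y=S_0(u)$, take $y^n=S_{\varepsilon_n}(u)$ and use Lemma 4.1(i) and the continuity of $J$. Otherwise $F_0(y,u)=+\infty$, and by (a) the choice $y^n=y$ works.

For each of the topologies considered, (a) shows that both infima in Definition 1.1 are at least $F_0(y,u)$, and (b) shows that they are at most $F_0(y,u)$. □

The remarks below are complements and play no role in the proof.

**Remark 4.3** Properties (a) and (b) express convergence in the sense of Mosco [11]. If the norm of $V$ is Hilbertian, they imply that the optimal pairs converge strongly.

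Indeed, $S_\varepsilon$ is affine and continuous by (3.5) and Lemma 3.1(i). So $(\mathcal P_\varepsilon)$ has a unique solution $p_\varepsilon$, the point of least norm on the graph of $S_\varepsilon$ in $Y\times\mathcal U$. By (b), $\limsup_nJ(p_{\varepsilon_n})\le J(p_0)$. By (a), every weak cluster point of the bounded sequence $\{p_{\varepsilon_n}\}$ equals $p_0$. Weak convergence and the inequality between the norms give $p_{\varepsilon_n}\to p_0$.

**Remark 4.4** Theorem 4.2 also holds for the larger space $V=H^{1/2}(\Gamma_0)\times H^{-1/2}(\Gamma_1)$. In (2.2) one requires only $Lh=h_0$ on $\Gamma_0$. The right-hand side of (3.3) then gains the term $-\frac{\varepsilon}{1-\varepsilon}\int_{\Gamma_1}(Lh,\varphi)\,d\sigma$. Its modulus is at most $C\varepsilon\|h\|_V\|\varphi\|_{H^1(\Omega)}$, so all the proofs are unchanged.

**Remark 4.5** The proof in [1] invokes a bound in $Z=L^2(0,T;H^1(\Omega))\cap H^{1/2}(0,T;H)$, uniform in $\varepsilon$ (Theorem 3.2 there). That bound is stated for a weak formulation, (3.8) in [1], which omits the factor $1/\vartheta_\varepsilon$ in front of the control. It fails for the states of (1.2).

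To see this, take $y_0=0$ and $u=\psi(t)(h_0,0)$, with $h_0\ne0$ and $\psi\in L^2(0,T)\setminus H^{1/4}(0,T)$. A uniform bound and Lemma 4.1 would give $y=S_0(u)\in Z$. For $\varepsilon=0$ we have $\xi(t)=\int_0^t(G_0u-y)\,ds$, and $\xi(t)\in E_0$ for a.e. $t$. So the trace of $y$ on $\Gamma_0$ would be $\psi h_0$. But elements of $Z$ have traces in $H^{1/4}(0,T;L^2(\partial\Omega))$, as one sees by applying $\|v\|^2_{L^2(\partial\Omega)}\le C\|v\|\,\|v\|_{H^1(\Omega)}$ to their cosine coefficients in time. This contradicts the choice of $\psi$. Our proof requires bounds on the states only in $L^2$.
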